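\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Sharp Limits on the Stability of {\L}ukasiewicz and Product Granular Approximations with respect to the Fuzzy Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A granular approximation replaces observed labels by the closest labels that are consistent with a fuzzy preorder. We determine how many instances are needed before a worst-case error of $\eps$ in the relation can change a fitted membership degree by $t$. For the {\L}ukasiewicz $t$-norm and the squared loss, with $\eps\le1/8$ and $t\le1-2\eps$, the number is $e^{\psi(t)/\eps}$ up to a factor polynomial in $1/\eps$, where $\psi(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t)$. An example with one attribute and binary labels shows that this exponent cannot be improved by any method that returns the mean labels of indiscernible instances whenever these means are consistent. For the product $t$-norm, with $\sqrt\eps\le t\le1/8$, the number is only $\Theta(t^3/(\eps^2\ln(1/t)))$. For fixed quantile levels $0<p<q<1$ and $\eps\le t\le1$, we also find, up to constant factors, the number of instances at which the two quantile approximations can cross by $t$. It is exponential in $t/\eps$ for the first $t$-norm and linear for the second.
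\end{abstract}

\end{frontmatter}

\section{Introduction}

Labelled data are inconsistent when instances that are related on the condition attributes receive decisions that contradict this relationship. Rough sets \cite{pawlak} and fuzzy rough sets \cite{dubois} resolve the conflict by lowering or raising labels until it disappears. Kot{\l}owski and S{\l}owi\'nski \cite{ks} instead choose the consistent labels of least loss, for a crisp dominance relation.

Palangeti\'c, Cornelis, Greco and S{\l}owi\'nski \cite{source} extended loss minimization to fuzzy $T$-preorders and named its output the \emph{granular approximation}. They compute it by four programs, which combine the {\L}ukasiewicz $t$-norm $T_L$ or the product $t$-norm $T_P$ with the squared or the quantile loss. They also prove that quantile approximations increase with the probability level \cite[Proposition 5.2]{source}. Later work builds multi-class approximations \cite{multi} and a classifier \cite{classifier} on this model.

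These programs take the relation as exact, although its values come from measured attributes and a chosen similarity formula. For the fuzzy rough upper approximation this is harmless: under either $t$-norm, an error of at most $\eps$ in each entry of the relation changes each membership degree by at most $\eps$. For loss minimization on $n$ instances, general perturbation theory gives much less. The sensitivity theorem of Cook, Gerards, Schrijver and Tardos \cite{cook} bounds the movement of a suitable optimum of the {\L}ukasiewicz linear program, at a fixed level, by $O(n\eps)$. The H\"older continuity of projections onto varying convex sets \cite{attouch} gives $O(\sqrt{n\eps})$ for the quadratic programs. Both bounds become vacuous when $n$ is of order $1/\eps$. We know of no stronger bounds for granular approximations.

In this article we find the smallest number of instances on which an error of $\eps$ can move a membership degree by $t$. For the quantile loss, we ask when it can put the approximation at level $p$ above the approximation at a higher level $q$ by $t$. Table~\ref{tab:results} gives the answers, where
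\begin{equation}\label{eq:psi}
\psi(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t),\qquad \kappa=\frac{q(1-p)}{p(1-q)}.
\end{equation}
The guarantees hold for all $T$-preorders and all labels in $[0,1]$, while the matching examples use symmetric relations.

\begin{table}[H]
\centering
\begin{tabular}{llll}
\toprule
$t$-norm & loss & smallest number of instances & range\\
\midrule
$T_L$ & squared & $\exp\bigl(\psi(t)/\eps\pm O(\ln(1/\eps))\bigr)$ & $\eps\le\frac18,\ t\le1-2\eps$\\[2pt]
$T_L$ & quantile & $\Theta\bigl(\kappa^{t/(2\eps)}\bigr)$ & $t\le1$\\[2pt]
$T_P$ & squared & $\Theta\bigl(t^3/(\eps^2\ln(1/t))\bigr)$ & $\sqrt\eps\le t\le\frac18$\\[2pt]
$T_P$ & quantile & $\Theta(t/\eps)$ & $\eps\le t\le1$\\
\bottomrule
\end{tabular}
\caption{Main results. In the quantile rows, the constants depend on $0<p<q<1$.}
\label{tab:results}
\end{table}

The first row limits more than least squares. Its example applies to every method that returns the mean labels of indiscernible instances when these means are already consistent. Among such methods, the {\L}ukasiewicz quadratic program of \cite{source} therefore has the best possible exponent. The product quadratic program does not: we give a method of the same kind for $T_P$ that needs exponentially many instances to be destabilized.

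Several ingredients of the proofs are borrowed. The shortening of dual flows by transitivity appears in \cite[Appendix B]{source}. Geometric growth of level sets is a familiar argument in load balancing; Sawlani and Wang \cite{sawlani} use it for almost balanced graph orientations. For $T_L$ and the squared loss, the new point is to identify the exact growth factor and to attain it. For $T_P$ we use a lattice exchange as in Topkis \cite{topkis}, and truncation in the style of De Giorgi and Stampacchia. The reversal of a trend by regrouping, seen in our first example, is related to Simpson's paradox \cite{simpson}.

Section~\ref{sec:prelim} fixes the notation and the optimality conditions. Sections~\ref{sec:luk} and~\ref{sec:prod} treat the two $t$-norms. Section~\ref{sec:examples} illustrates the results numerically, and Section~\ref{sec:conclusion} concludes. The longest proof is placed in the appendix.

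\section{Preliminaries}\label{sec:prelim}

\subsection{Fuzzy relations and granular approximations}

Let $U$ be a set of $n$ instances with labels $y\in[0,1]^U$. We use the $t$-norms $T_L(a,b)=\max(0,a+b-1)$ and $T_P(a,b)=ab$, and write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. A relation $R:U^2\to[0,1]$ is a \emph{$T$-preorder} if $R(u,u)=1$ and $T(R(u,v),R(v,w))\le R(u,w)$ for all $u,v,w$. A symmetric $T$-preorder is a \emph{$T$-equivalence}. An attribute $x:U\to[0,1]$ defines the $T_L$-equivalence
\[
R_x(u,v)=1-|x_u-x_v|,
\]
which is the triangular similarity of \cite{source} with the range fixed to 1.

A fuzzy set $f\in[0,1]^U$ is granularly representable, or \emph{consistent} for short, if $T(R(u,v),f_v)\le f_u$ for all $u,v$. The upper approximation $u\mapsto\max_vT(R(u,v),f_v)$ of any $f$ is consistent and at least $f$, and it equals $f$ when $f$ is consistent. The consistent sets are the points of $[0,1]^U$ in, respectively,
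\begin{align*}
K_L(R)&=\{f\in\mathbb R^U:\ f_v-f_u\le1-R(u,v)\text{ for all }u,v\},\\
K_P(R)&=\{f\in\mathbb R^U:\ R(u,v)f_v\le f_u\text{ for all }u,v\}.
\end{align*}

A \emph{granular approximation} minimizes $\sum_uL(y_u,f_u)$ over the consistent sets. Here $L$ is the squared loss $\frac12(y-a)^2$ or the quantile loss
\[
L_p(y,a)=p(y-a)^++(1-p)(y-a)^-,\qquad 0<p<1.
\]
For $t$-norms isomorphic to $T_L$ or $T_P$ through a bijection $\varphi$, the programs of \cite{source} are these same programs after $\varphi$ is applied to all degrees. Our results cover them when errors are measured on that scale.

Both polyhedra contain the non-negative constants and are closed under pointwise minimum and maximum. Clipping to $[\min y,\max y]$ thus preserves feasibility, and it lowers the loss if it changes anything. Hence we may minimize over the whole polyhedron, and all minimizers take values in that interval (cf.\ \cite[Proposition 4.1]{source}).

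\subsection{Perturbations of the relation}

Throughout, $\eps>0$ and $0<t\le1$. Two relations are \emph{$\eps$-close} if $|R(u,v)-R'(u,v)|\le\eps$ for all $u,v$. A \emph{method} for $T$ assigns a consistent set $\mathcal M(R,y)$ to every finite $T$-preorder $R$ and labels $y$.

\begin{definition}
The \emph{critical size} $N_{\mathcal M}(\eps,t)$ is the least $n$ for which there are labels $y$ and $\eps$-close $T$-preorders $R,R'$ on $n$ instances such that $f=\mathcal M(R,y)$ and $g=\mathcal M(R',y)$ satisfy $f_u-g_u\ge t$ for some $u$. For the granular approximations with squared loss we write $N_L$ and $N_P$. We define $N_L^{p,q}$ and $N_P^{p,q}$ in the same way, with $f$ any minimizer for $(R,L_p)$ and $g$ any minimizer for $(R',L_q)$.
\end{definition}

The minimizers in our examples are unique, so the results do not depend on how ties are broken.

Call $u$ and $v$ \emph{indiscernible} if $R(u,v)=R(v,u)=1$. This is an equivalence relation. The \emph{class mean} $\bar y^R$ assigns to each instance the average label of its class.

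\begin{definition}
A method is \emph{mean-preserving} if $\mathcal M(R,y)=\bar y^R$ whenever $\bar y^R$ is consistent.
\end{definition}

Consistent sets are constant on classes. The granular approximation is therefore mean-preserving for the squared loss, and for any other loss whose sum over a sample is uniquely minimized by the sample mean.

Put $\omega(h)=(1+h)/(1-h)$. The function in \eqref{eq:psi} satisfies $\psi(t)=\int_0^t\ln\omega(h)\,dh=\sum_{j\ge1}t^{2j}/(j(2j-1))$. Consequently, for $0\le t<t+\delta\le1$,
\begin{equation}\label{eq:psibounds}
0\le\psi(t+\delta)-\psi(t)\le\delta\ln(2e/\delta),
\end{equation}
and $t^2\le\psi(t)\le2t^2$ on $[0,1]$.

\subsection{Optimality conditions}

Let $c_{uv}=1$ for $T_L$ and $c_{uv}=R(u,v)$ for $T_P$, and let $e_u$ denote the unit vectors of $\mathbb R^U$.

\begin{lemma}\label{lem:flow}
Let $f$ be a granular approximation; for $T_P$, assume that all $f_u>0$. There are subgradients $\sigma_u$ of $L(y_u,\cdot)$ at $f_u$ and numbers $z_{uv}\ge0$, positive only for constraints that are tight at $f$, such that
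\[
\sigma=\sum_{u,v}z_{uv}(e_u-c_{uv}e_v),\qquad \sum_vz_{uv}=\sigma_u^+\quad(u\in U).
\]
For $T_L$ we also have $\sum_uz_{uv}=\sigma_v^-$ for all $v$.
\end{lemma}

\begin{proof}
The Karush--Kuhn--Tucker conditions provide $\sigma$ and $z$ with the first identity. Keeping $\sigma$ fixed, choose such a $z$ with the least sum of entries. Then $z_{uu}=0$ for all $u$.

Suppose that $z_{wu}>0$ and $z_{uv}>0$. For $T_L$, transitivity gives
\[
f_v-f_w=2-R(w,u)-R(u,v)\ge1-R(w,v).
\]
For $T_P$, it gives $f_w=R(w,u)R(u,v)f_v\le R(w,v)f_v\le f_w$. In both cases the constraint $(w,v)$ is tight and $c_{wv}=c_{wu}c_{uv}>0$. For a small $s>0$, decrease $z_{wu}$ by $s$ and $z_{uv}$ by $sc_{wu}$, and increase $z_{wv}$ by $s$. This preserves $\sigma$ and lowers the sum, a contradiction.

Thus at most one of the two sums in $\sigma_u=\sum_vz_{uv}-\sum_wc_{wu}z_{wu}$ is positive, which gives the remaining identities.
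\end{proof}

\section{Stability for the {\L}ukasiewicz $t$-norm}\label{sec:luk}

Let $f$ and $g$ be granular approximations of $y$ for $\eps$-close $T_L$-preorders $R$ and $R'$. Take $(\sigma,z)$ for $f$ and $(\sigma',z')$ for $g$ from Lemma~\ref{lem:flow}. Put $D=f-g$ and $S(\tau)=\{u:D_u\ge\tau\}$.

If $z_{uv}>0$, then $f_v-f_u=1-R(u,v)\ge g_v-g_u-\eps$. The same argument applies to $z'$, so
\begin{equation}\label{eq:arcs}
\begin{aligned}
z_{uv}>0&\ \Rightarrow\ f_v\ge f_u\text{ and }D_v\ge D_u-\eps,\\
z'_{uv}>0&\ \Rightarrow\ D_u\ge D_v-\eps.
\end{aligned}
\end{equation}
Summing the multipliers, we obtain for every $\tau$
\begin{equation}\label{eq:hall}
\sum_{S(\tau)}\sigma_u^+\le\sum_{S(\tau-\eps)}\sigma_u^-,\qquad
\sum_{S(\tau)}(\sigma'_u)^-\le\sum_{S(\tau-\eps)}(\sigma'_u)^+.
\end{equation}

\subsection{Squared loss}

We first show that the proportion of instances with a large change has a Gaussian tail, whatever the size of the data set.

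\begin{proposition}\label{prop:Ltail}
For the squared loss and $3\eps\le t\le1$,
\[
|\{u:f_u-g_u\ge t\}|\le\frac{2n}{t}\exp\Bigl(-\frac{\psi(t-3\eps)}{\eps}\Bigr).
\]
In particular, $\max_u|f_u-g_u|\le3\eps+\sqrt{\eps\ln(n/\eps)}$ for $\eps\le1$.
\end{proposition}

\begin{proof}
Here $\sigma=f-y$ and $\sigma'=g-y$. Let $B(\tau)=\sum_{S(\tau)}(\sigma'_u)^-$, so that $B(\tau)\le n$. We claim that
\begin{equation}\label{eq:growth}
B(h+2\eps)\le\omega(h)^{-2}B(h)\qquad(0\le h<1).
\end{equation}

Take $u\in S(h+\eps)$ with $\sigma'_u>0$, and put $a=f_u$. Then $a>g_u>y_u$, so $\sigma_u>0$ and $a>h$. If $z_{uv}>0$, then \eqref{eq:arcs} and $\sigma_v<0$ give $v\in S(h)$ and $y_v>f_v\ge\max(a,g_v)$. Therefore
\[
\frac{\sigma'_u}{\sigma_u}=1-\frac{D_u}{f_u-y_u}\le\frac{a-h}{a},\qquad
\frac{\sigma_v^-}{(\sigma'_v)^-}=\frac{y_v-f_v}{y_v-f_v+D_v}\le\frac{1-a}{1-a+h}.
\]
The product of the two upper bounds is $b/(b+h)$, where $b=(a-h)(1-a)\le(1-h)^2/4$. It is thus at most $\omega(h)^{-2}$. Summing over these $u$ and over the $v$ with $z_{uv}>0$, we get
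\[
\sum_{S(h+\eps)}(\sigma'_u)^+=\sum_{u,v}z_{uv}\frac{\sigma'_u}{\sigma_u}
\le\omega(h)^{-2}\sum_{u,v}z_{uv}\frac{(\sigma'_v)^-}{\sigma_v^-}\le\omega(h)^{-2}B(h).
\]
The second inequality of \eqref{eq:hall} now gives \eqref{eq:growth}.

Apply \eqref{eq:growth} to all non-negative $h$ among $t-3\eps,t-5\eps,\dots$. Since $\ln\omega$ is increasing, the sum of $2\eps\ln\omega(h)$ over these $h$ is at least $\psi(t-3\eps)$. Hence $B(t-\eps)\le ne^{-\psi(t-3\eps)/\eps}$. Moreover, $D=\sigma-\sigma'$, and $\sigma_u^-\le(\sigma'_u)^-$ wherever $D_u\ge0$. The first inequality of \eqref{eq:hall} gives
\[
t\,|S(t)|\le\sum_{S(t)}\sigma_u^++B(t)\le2B(t-\eps),
\]
which proves the tail bound. The last statement follows from $\psi(h)\ge h^2$, from $2/t\le1/\eps$, and from the symmetry between $R$ and $R'$.
\end{proof}

The next example attains the growth factor $\omega(h)^2$. Its class means are consistent before and after the perturbation, so a mean-preserving method has no choice in either case.

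\begin{proposition}\label{prop:Lexample}
Let $\eps\le1/8$ and $t\le1-2\eps$. There is a data set with binary labels, at most $\exp(\psi(t)/\eps+O(\ln(1/\eps)))$ instances, and attributes $x,x':U\to[0,1]$ with the following properties:
\begin{enumerate}
\item $x_u-x'_u\in\{0,\eps\}$ for all $u$, so that $R_x$ and $R_{x'}$ are $\eps$-close;
\item each of the two class means is consistent with its own relation and is everywhere at least $(1-t-\eps-\eps^2)/2$;
\item the class mean for $R_x$ exceeds that for $R_{x'}$ by at least $t$ at some instance.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t_0=t+\eps$ and $k=\lceil t_0/(2\eps(1-\eps))\rceil$. For $0\le i\le k$ put
\[
h_i=t_0\Bigl(1-\frac ik\Bigr),\quad a_i=\frac{1+h_i}2,\quad b_i=\frac{1-h_i}2,\quad \omega_i=\frac{a_i}{b_i}=\omega(h_i).
\]
Consecutive $a_i$, and consecutive $b_i$, differ by at most $\eps-\eps^2$. We use bins $i=-1,\dots,k$, where bin $i$ has attribute value $(i+1)\eps\le\frac12+2\eps\le1$.

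We start with groups of real weight. Let $\pi_0=1$, and define $\chi_{i+1}=\omega_i\pi_i$ and $\pi_{i+1}=\omega_{i+1}\chi_{i+1}$. The groups are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
group & weight & share of label 1 & bin for $x$ & bin for $x'$\\
\midrule
$E$ & $b_0/t_0$ & $b_0$ & $0$ & $-1$\\
$P_i$, $0\le i<k$ & $\pi_i$ & $1$ & $i$ & $i$\\
$Q_i$, $1\le i\le k$ & $\chi_i$ & $0$ & $i$ & $i-1$\\
$Z$ & $2\chi_k/\eps^2$ & $1/2$ & $k$ & $k$\\
\bottomrule
\end{tabular}
\end{center}
For $x$, bin 0 has mean $(b_0^2+t_0)/(b_0+t_0)=a_0$. A bin with $0<i<k$ has mean $\pi_i/(\pi_i+\chi_i)=a_i$, and the mean of bin $k$ is within $\eps^2/4$ of $a_k=1/2$. For $x'$, bin $-1$ has mean $b_0$. A bin with $0\le i<k$ has mean $\pi_i/(\pi_i+\chi_{i+1})=b_i$, and bin $k$ has mean $b_k=1/2$.

Split the groups by label. As $b_0\ge\eps/2$, each non-empty part has weight at least $\eps^2/4$. Multiply these weights by $4/\eps^4$ and round up to obtain numbers of instances. Rounding changes the log-odds in each bin by at most $\eps^2$, and hence its mean by at most $\eps^2/4$. All means are now within $\eps^2/2$ of their targets $a_i$ or $b_i$. Means of adjacent bins thus differ by at most $\eps$, and no mean is below $b_0-\eps^2/2$. This proves property 2. On $P_0$ the two means differ by at least $t_0-\eps^2\ge t$, which is property 3. Property 1 is visible in the table.

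Finally, $\chi_k$ is the largest of the weights of the groups $P_i,Q_i$, so $n\le\eps^{-O(1)}\chi_k$. Since $2k/t_0\le1/\eps+2+2/t_0$,
\[
\ln\chi_k=\ln\omega_0+2\sum_{i=1}^{k-1}\ln\omega(h_i)
\le\ln\frac2\eps+\frac{2k}{t_0}\psi(t_0)\le\ln\frac2\eps+\frac{\psi(t_0)}\eps+8.
\]
Inequality \eqref{eq:psibounds} completes the proof.
\end{proof}

\begin{corollary}\label{cor:L}
Let $\eps\le1/8$ and $t\le1-2\eps$. For an absolute constant $C$,
\[
N_L(\eps,t)\ge\eps^{C}e^{\psi(t)/\eps},\qquad N_{\mathcal M}(\eps,t)\le\eps^{-C}e^{\psi(t)/\eps}
\]
for every mean-preserving method $\mathcal M$ for $T_L$, including the granular approximation with squared loss.
\end{corollary}

\begin{proof}
For $t\ge3\eps$, the first bound follows from Proposition~\ref{prop:Ltail} and \eqref{eq:psibounds}. For $t<3\eps$ it is trivial, because $\psi(t)/\eps=O(1)$. The second bound is Proposition~\ref{prop:Lexample}.
\end{proof}

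\subsection{Quantile loss}

For the quantile loss, the growth factor is the odds ratio $\kappa$ of the two levels.

\begin{proposition}\label{prop:Lquant}
Let $0<p<q<1$, and let $f$ and $g$ be minimizers for $(R,L_p)$ and $(R',L_q)$. Then
\[
|\{u:f_u-g_u\ge t\}|\le2n\,\kappa^{1-t/(2\eps)}.
\]
Moreover, $N_L^{p,q}(\eps,t)=\Theta(\kappa^{t/(2\eps)})$, with constants depending only on $p$ and $q$.
\end{proposition}

\begin{proof}
We have $\sigma_u\in[-p,1-p]$ and $\sigma'_u\in[-q,1-q]$. If $D_u>0$, then $f_u>y_u$ or $g_u<y_u$, so $\sigma_u=1-p$ or $\sigma'_u=-q$. For such $u$ it follows that
\[
\sigma_u^-\le\frac pq(\sigma'_u)^-,\qquad(\sigma'_u)^+\le\frac{1-q}{1-p}\,\sigma_u^+.
\]
Put $X(\tau)=\sum_{S(\tau)}\sigma_u^+/(1-p)$ and $Y(\tau)=\sum_{S(\tau)}(\sigma'_u)^-/q$. Both are at most $n$, and $|S(t)|\le X(t)+Y(t)$. For $\tau>\eps$, \eqref{eq:hall} gives
\[
X(\tau)\le\frac p{1-p}Y(\tau-\eps),\qquad Y(\tau)\le\frac{1-q}qX(\tau-\eps).
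\]
Thus $(X+Y)(\tau)\le\kappa^{-1}(X+Y)(\tau-2\eps)$ for $\tau>2\eps$. Applying this $\lceil t/(2\eps)\rceil-1$ times proves the tail bound, and hence the lower bound on $N_L^{p,q}$.

For the example, let $k=\lceil t/(2\eps)\rceil$ and $\gamma=t/(2k)\le\eps$. Give bin $i$ the attribute value $i\gamma$, for $0\le i\le k$. Place groups $P_i$, $Q_i$ and $Z$ in the bins as in Proposition~\ref{prop:Lexample}, with labels $1$, $0$ and $1/2$, respectively. There is no group $E$. The relations $R=R_x$ and $R'=R_{x'}$ are $\eps$-close. Choose
\[
|P_0|=1,\qquad|Q_{i+1}|=\Bigl\lfloor\frac{q|P_i|}{1-q}\Bigr\rfloor+1,\qquad
|P_i|=\Bigl\lfloor\frac{(1-p)|Q_i|}p\Bigr\rfloor+1.
\]
Let $n_0$ be the total size of these groups, and let $|Z|=\lfloor n_0/\min(p,1-q)\rfloor+1$. Since $|P_{i+1}|\le\kappa|P_i|+1/p$, we have $n=O(\kappa^k)$.

The polyhedra $K_L$ are invariant under adding constants, and the loss of each instance is 1-Lipschitz. By the choice of $|Z|$, both $f$ and $g$ therefore equal $1/2$ on $Z$. For $(R,L_p)$, the loss of each bin $i<k$ is strictly decreasing in its value on $[0,1]$. That value is at most $1/2+(k-i)\gamma$, and these upper bounds are jointly feasible, so $f$ attains them. For $(R',L_q)$, the loss of each bin $i<k$ is strictly increasing, and in the same way $g=1/2-(k-i)\gamma$ there. On $P_0$ we get $f-g=2k\gamma=t$.
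\end{proof}

Taking $R=R'$ and letting $\eps\to0$ recovers \cite[Proposition 5.2]{source} for $T_L$ and $0<p<q<1$. The gap between the levels is necessary for the exponential bound: for $p=q$, the same example has only $O(k^2)$ instances.

\section{Stability for the product $t$-norm}\label{sec:prod}

The examples in this section consist of groups of instances arranged along a path with edge weights in $[0,1]$. The value $R(u,v)$ is the product of the weights between the groups of $u$ and $v$, and is 1 within a group. This is a $T_P$-equivalence. A fuzzy set that is constant on groups is consistent as soon as it satisfies the constraints between adjacent groups.

\subsection{Squared loss}

\begin{proposition}\label{prop:Pexample}
Let $k\ge1$ be an integer with $kt\le1/8$, and let $H_k=\sum_{j=1}^k1/j$. Then
\[
N_P(\eps,t)\le132k+1+\frac{256\,t^3}{\eps^2H_k},
\]
even with binary labels and $T_P$-equivalences.
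\end{proposition}

\begin{proof}
\emph{Parameters.} For $1\le j\le k$ let $\delta_j=t/(jH_k)$. Put $\lambda_1=1-t$ and $\lambda_{j+1}=\lambda_j+\delta_j$, so that $\lambda_{k+1}=1$. Starting from $a_1=1$, define $b_j=\lambda_ja_j$ and $a_{j+1}\in[1/2,1]$ by
\begin{equation}\label{eq:rec}
F_{j+1}:=a_{j+1}(1-a_{j+1})=b_j(1-b_j)/\lambda_{j+1}^2.
\end{equation}
To see that this is possible, set $F_1=0$ and note that $b_j(1-b_j)\le\lambda_j(F_j+t)$. The prescribed value of $F_{j+1}$ therefore satisfies $1+F_{j+1}\le(1+F_j)/(1-t)$. By induction,
\[
0<F_{j+1}\le(1-t)^{-j}-1\le2jt\le1/4.
\]
Now put
\[
m_j=64+\Bigl\lceil\frac{128jt\delta_j^2}{\eps^2}\Bigr\rceil,\quad
s_j=\frac{\sqrt{F_{j+1}/m_j}}{a_{j+1}},\quad
r_j=\frac{s_ja_{j+1}}{a_j},\quad r'_j=\frac{s_jb_{j+1}}{b_j}.
\]
From $s_j^2\le8jt/m_j$ we get $s_j\le\min(1/8,\eps/(4\delta_j))$. Hence
\[
r_j\le r'_j\le4s_j\le1/2,\qquad r'_j-r_j=r_j\delta_j/\lambda_j\le4s_j\delta_j\le\eps.
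\]

\emph{The data.} An \emph{arm} is a path $v_1,W_1,v_2,\dots,W_k,v_{k+1}$. Each $v_j$ is one instance with label 1, and $W_j$ is a group of $m_j$ instances with label 0. The edge $W_jv_{j+1}$ has weight $s_j$. The edge $v_jW_j$ has weight $r_j$ in an arm of type $a$, and $r'_j$ in an arm of type $b$.

Join two arms by identifying their instances $v_{k+1}$. In $R$, the first arm has type $a$ and the second has type $b$. In $R'$, the types are exchanged. A product of $\ell$ weights changes by at most $\ell2^{1-\ell}\eps\le\eps$, so the relations are $\eps$-close. Since $\sum_jj\delta_j^2=t^2/H_k$, the size $2k+1+2\sum_jm_j$ obeys the stated bound.

\emph{The approximations.} In an arm of type $a$, assign $a_j$ to $v_j$ and $s_ja_{j+1}=r_ja_j$ to $W_j$. In an arm of type $b$, assign $b_j$ to $v_j$ and $s_jb_{j+1}=r'_jb_j$ to $W_j$. These values agree at $v_{k+1}$ and are consistent.

To prove optimality, divide the instances into blocks. Use $\{v_1\}$ and the sets $W_j\cup\{v_{j+1}\}$ in the arm of type $a$, and the sets $W_j\cup\{v_j\}$ in the arm of type $b$. Drop all constraints between different blocks. A block with one label 1, $m$ labels 0 and edge weight $c$ has the optimal values $1/(1+mc^2)$ and $c/(1+mc^2)$. By \eqref{eq:rec},
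\[
m_js_j^2=\frac{1-a_{j+1}}{a_{j+1}},\qquad m_j(r'_j)^2=\frac{1-b_j}{b_j}.
\]
Our assignment is thus optimal in every block, and so it is the granular approximation. The instance $v_1$ of the first arm receives $1$ under $R$ and $1-t$ under $R'$.
\end{proof}

Both the power $t^3$ and the logarithmic saving from $H_k$ are best possible.

\begin{proposition}\label{prop:Pbound}
For all $\eps>0$ and $0<t\le1$,
\[
N_P(\eps,t)\ge\frac{t^3}{580^2\,\eps^2\,(1+2\log_2(1/t))}.
\]
\end{proposition}

\begin{proof}
See \ref{app:proof}.
\end{proof}

\begin{corollary}
For $\sqrt\eps\le t\le1/8$, we have $N_P(\eps,t)=\Theta\bigl(t^3/(\eps^2\ln(1/t))\bigr)$.
\end{corollary}

\begin{proof}
Take $k=\lfloor(8t)^{-1/2}\rfloor$ in Proposition~\ref{prop:Pexample}. Then $H_k=\Theta(\ln(1/t))$ and $k=O(1/(t\ln(1/t)))$, while $1/t\le t^3/\eps^2$. Proposition~\ref{prop:Pbound} gives the other direction.
\end{proof}

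\subsection{Quantile loss}

\begin{proposition}
Let $0<p<q<1$. If $f$ and $g$ are minimizers for $(R,L_p)$ and $(R',L_q)$, where $R,R'$ are $\eps$-close $T_P$-preorders, then
\[
\sum_u(f_u-g_u)^+\le\frac{2n\eps}{q-p}.
\]
For $\eps\le t\le1$, we have $N_P^{p,q}(\eps,t)=\Theta(t/\eps)$, with constants depending only on $p$ and $q$.
\end{proposition}

\begin{proof}
Each of $f$ and $g$ violates the constraints of either relation by at most $\eps$. The same is then true of their pointwise minimum $f\wedge g$ and maximum $f\vee g$. Taking upper approximations makes these two sets consistent and raises each value by at most $\eps$. Writing $\mathcal L_p$ for the total loss, optimality gives
\[
\mathcal L_p(f)+\mathcal L_q(g)\le\mathcal L_p(f\wedge g)+\mathcal L_q(f\vee g)+2n\eps.
\]
Now $L_q(y,a)=L_p(y,a)+(q-p)(y-a)$, and $\mathcal L_p(f\wedge g)+\mathcal L_p(f\vee g)=\mathcal L_p(f)+\mathcal L_p(g)$. The first claim follows, and with it the lower bound on $N_P^{p,q}$.

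For the example, let $r=\eps/t$ and take a path $v,W,Z$ with labels $1,0,1$. Here $v$ is a single instance, $|W|=m=\lfloor q/((1-q)r)\rfloor+1$ and $|Z|=\lfloor mr/p\rfloor+1$, so $n=O(t/\eps)$. The edge $vW$ has weight $r$. The edge $WZ$ has weight $s=r$ in $R$ and $s=(1-t)r=r-\eps$ in $R'$. These relations are $\eps$-close.

Let $\alpha,\beta\in[0,1]$ be the values on $v$ and $Z$. Between groups, keep only the constraints that bound the value on $W$ from below. The loss at level $\pi\in\{p,q\}$ becomes
\[
\pi(1-\alpha)+(1-\pi)m\max(r\alpha,s\beta)+\pi|Z|(1-\beta).
\]
It is strictly decreasing in $\beta$, so $\beta=1$. Since $(1-\pi)mr>\pi$, the unique optimum has $\alpha=s/r$. The omitted constraints hold at this point. Thus $f_v=1$ and $g_v=1-t$.
\end{proof}

\subsection{A more stable method}

The polynomial size of $N_P$ is not forced by consistency and mean preservation. Since $T_L\le T_P$, every $T_P$-preorder is a $T_L$-preorder. Let $\mathcal M^*$ first compute the $T_L$ granular approximation with squared loss, and then take its $T_P$ upper approximation. We make no claim that $\mathcal M^*$ approximately minimizes the loss.

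\begin{proposition}
The method $\mathcal M^*$ is mean-preserving for $T_P$. For $\eps\le1/8$, $t\le1/3$ and an absolute constant $C$,
\[
N_{\mathcal M^*}(\eps,t)\ge\eps^Ce^{\psi(t)/\eps},\qquad N_{\mathcal M}(\eps,t)\le\eps^{-C}e^{4\psi(t)/\eps}
\]
for every mean-preserving method $\mathcal M$ for $T_P$.
\end{proposition}

\begin{proof}
A $T_P$-consistent class mean is also $T_L$-consistent, so the first step returns it and the second leaves it unchanged. The second step increases the largest difference between two outputs by at most $\eps$. Hence $N_{\mathcal M^*}(\eps,t)\ge N_L(\eps,t-\eps)$ for $t>\eps$, and Corollary~\ref{cor:L} and \eqref{eq:psibounds} give the first bound. For $t\le\eps$ that bound is trivial.

For the second bound, use Proposition~\ref{prop:Lexample} with $\eps/4$ in place of $\eps$. The $T_P$-equivalences $e^{-4|x_u-x_v|}$ and $e^{-4|x'_u-x'_v|}$ are $\eps$-close and have the same classes as $R_x$ and $R_{x'}$. Both class means are at least $1/4$ and are 1-Lipschitz in their attribute. Their logarithms are therefore 4-Lipschitz, which is $T_P$-consistency.
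\end{proof}

\section{Didactic Examples}\label{sec:examples}

Table~\ref{tab:example} shows the mechanism of Proposition~\ref{prop:Lexample} on 70 instances. The attribute $x'$ is obtained from $x$ by moving every instance with label 0 one bin to the left. Both rows of means are $T_L$-consistent, so every mean-preserving method reports a decreasing trend for $x$ and an increasing trend for $x'$.

\begin{table}[H]
\centering
\begin{tabular}{l|ccccc}
\toprule
attribute value & 0 & 0.25 & 0.5 & 0.75 & 1\\
\midrule
instances with label 1 & 1 & 12 & 18 & 4 & 0\\
instances with label 0, for $x$ & 0 & 4 & 18 & 12 & 1\\
instances with label 0, for $x'$ & 4 & 18 & 12 & 1 & 0\\
\midrule
mean for $x$ & 1 & 0.75 & 0.5 & 0.25 & 0\\
mean for $x'$ & 0.2 & 0.4 & 0.6 & 0.8 & --\\
\bottomrule
\end{tabular}
\caption{Reversal of the granular approximation for $\eps=1/4$}
\label{tab:example}
\end{table}

For a general $\eps=1/K$, place $\binom Ki\binom{K-1}i$ labels 1 and $\binom Ki\binom{K-1}{i-1}$ labels 0 at the value $i/K$. The same move turns the means $1-i/K$ into $(i+1)/(K+1)$. One degree thus changes by $K/(K+1)$ on $\binom{2K}K\le4^{1/\eps}$ instances. Since $\psi(1)=\ln4$, Proposition~\ref{prop:Ltail} shows that the base 4 cannot be lowered.

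To compare the $t$-norms under the squared loss, let $\eps=10^{-4}$ and $n\le10^9$. For $T_L$, Proposition~\ref{prop:Ltail} guarantees that no degree moves by more than $0.06$. For $T_P$, take one instance with label 1 and a group of $m=9\cdot10^8$ instances with label 0. Raising their similarity from $0$ to $\eps$ lowers the degree of the first instance from $1$ to $1/(1+m\eps^2)=0.1$.

\section{Conclusion and future work}\label{sec:conclusion}

The two $t$-norms used in \cite{source} lead to programs of similar form but very different sensitivity. Under the squared loss, or between two distinct quantile levels, a change of fixed size in the ranges of Table~\ref{tab:results} needs exponentially many instances in $1/\eps$ for $T_L$, and only polynomially many for $T_P$. For $T_L$, no mean-preserving method has a better exponent than least squares.

The perturbations in our examples depend on the labels, and independent random errors may have a smaller effect. It also remains to find the best exponent for mean-preserving methods under $T_P$, which we have located within a factor of four for $t\le1/3$.

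\appendix

\section{Proof of Proposition \ref{prop:Pbound}}\label{app:proof}

Let $f$ and $g$ be the granular approximations with squared loss for $\eps$-close $T_P$-preorders $R$ and $R'$, and suppose that $f_{u_0}-g_{u_0}\ge t$. Put $\Lambda=1+2\log_2(1/t)$. We must show that $t^3\le580^2\eps^2n\Lambda$.

Projections onto closed convex sets depend continuously on $y$, and the desired inequality is continuous in $t$. We may therefore assume that all labels are positive. Then $f$ and $g$ are positive, and Lemma~\ref{lem:flow} supplies multipliers $z$ and $z'$ for $\sigma=f-y$ and $\sigma'=g-y$. We may also assume that
\begin{equation}\label{eq:small}
\eps^2n\le t^3/8,
\end{equation}
since otherwise there is nothing to prove.

We work with level sets of the relative change $\theta_u=(1-g_u/f_u)^+$. Let $h=\theta_{u_0}$, so that $t\le h<1$. For $\tau>0$ put
\[
S_\tau=\{u:\theta_u>\tau\},\qquad M(\tau)=\sum_{u\in S_\tau}f_u(f_u-g_u)=\sum_{u\in S_\tau}f_u^2\theta_u.
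\]
The function $M$ is non-increasing. For $\tau<h$ it satisfies $M(\tau)\ge f_{u_0}^2h\ge M_0$, where $M_0=t^2/h$.

\medskip\noindent\emph{Step 1: arcs.}
For each positive $z_{uv}$, create an arc $(u,v)$ of the first kind, with coefficient $r=R(u,v)$ and weight $w=z_{uv}/f_u$. For each positive $z'_{uv}$, create an arc of the second kind, with $r=R'(u,v)$ and $w=z'_{uv}/g_u$. Tightness implies $r>0$. By Lemma~\ref{lem:flow}, the arcs leaving any instance have total weight at most 1 for each kind. Every arc satisfies
\begin{equation}\label{eq:rf}
rf_v\le f_u+\eps.
\end{equation}

Recall that $g_u\ge(1-\theta_u)f_u$, with equality if $\theta_u>0$. On an arc of the first kind, $f_u=rf_v$ and $g_u\ge R'(u,v)g_v\ge(r-\eps)(1-\theta_v)f_v$. Dividing by $f_u$ gives $\theta_u-\theta_v\le\eps/r$. On an arc of the second kind with $\theta_v>0$,
\[
r(1-\theta_v)f_v=g_u\ge(1-\theta_u)f_u\ge(1-\theta_u)(r-\eps)f_v,
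\]
which gives $\theta_v-\theta_u\le\eps/r$.

Say that an arc \emph{crosses} $\tau$ if it is of the first kind and $\theta_v\le\tau<\theta_u$, or of the second kind and $\theta_u\le\tau<\theta_v$. The values crossed by an arc, if any, thus form an interval with endpoints $\theta_u,\theta_v$ and length at most $\eps/r$. Define
\[
\Phi(\tau)=\sum_{\text{arcs crossing }\tau}w\,(rf_v)^2.
\]

\medskip\noindent\emph{Step 2: comparison of $M$ and $\Phi$.}
Let $\phi$ equal $f$ on $S_\tau$ and 0 elsewhere. Then
\[
M(\tau)=\langle\phi,\sigma-\sigma'\rangle
=\sum_{u,v}z_{uv}\bigl(\phi_u-R(u,v)\phi_v\bigr)+\sum_{u,v}z'_{uv}\bigl(R'(u,v)\phi_v-\phi_u\bigr).
\]
In the first sum, only crossing arcs contribute positively, and each contributes $wf_u^2=w(rf_v)^2$. In the second sum, a crossing arc contributes $wr^2g_vf_v\le w(rf_v)^2$. An arc with both ends in $S_\tau$ contributes at most $\eps z'_{uv}$ by \eqref{eq:rf}, and the remaining arcs contribute at most 0. As $\sum_vz'_{uv}\le g_u\le f_u$ on $S_\tau$, the Cauchy--Schwarz inequality gives
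\[
M(\tau)\le\Phi(\tau)+\eps\sum_{u\in S_\tau}f_u\le\Phi(\tau)+\eps\sqrt{nM(\tau)/\tau}.
\]
For $h/2\le\tau<h$, assumption \eqref{eq:small} implies $\eps^2n/\tau\le M_0/4\le M(\tau)/4$. Hence
\begin{equation}\label{eq:flux}
\Phi(\tau)\ge M(\tau)/2\qquad(h/2\le\tau<h).
\end{equation}

\medskip\noindent\emph{Step 3: intervals on which $M$ at most doubles.}
For $s=0,1,\dots$, let $M_s=2^sM_0$ and
\[
I_s=\{\tau\in[h/2,h):M_s\le M(\tau)<2M_s\}.
\]
These intervals partition $[h/2,h)$. Let $\ell_s$ be the length of $I_s$. Let $U_s$ be the set of instances with $\theta_u$ in the interior of $I_s$, and put $n_s=|U_s|$. Then $\sum_sn_s\le n$. Since $M$ varies by at most $M_s$ on $I_s$,
\begin{equation}\label{eq:energy}
\sum_{u\in U_s}f_u^2\le2M_s/h.
\end{equation}

Call $I_s$ \emph{short} if
\begin{equation}\label{eq:short}
\ell_s\le9\eps\sqrt{n/M_s}.
\end{equation}
Suppose that $I_s$ is not short, and let $\tau$ lie in its middle third. An arc that crosses $\tau$ and has an end outside $U_s$ satisfies $\eps/r\ge\ell_s/3$. Such arcs contribute at most $2n(3\eps/\ell_s)^2<M_s/4$ to $\Phi(\tau)$. By \eqref{eq:flux}, the contribution $\Phi_s(\tau)$ of the arcs with both ends in $U_s$ therefore satisfies
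\begin{equation}\label{eq:inner}
\Phi_s(\tau)\ge M_s/4\quad\text{on the middle third of }I_s.
\end{equation}
We derive two bounds on $\ell_s$ from \eqref{eq:inner}.

For the first, let $\nu_v$ be the total weight of the arcs inside $U_s$ that enter $v$, so that $\sum_v\nu_v\le2n_s$. Put $\rho_v=2\eps f_v\sqrt{\nu_v/M_s}$. A crossing arc has $r|\tau-\theta_v|\le\eps$. For all but finitely many $\tau$ in the middle third, \eqref{eq:inner} thus gives $\sum_{v\in U_s}\rho_v^2/(\tau-\theta_v)^2\ge1$, and hence
\[
\sum_{v\in U_s}\min\Bigl(1,\frac{\rho_v^2}{(\tau-\theta_v)^2}\Bigr)\ge1.
\]
The summand for $v$ has integral $4\rho_v$ over the real line. By Cauchy--Schwarz and \eqref{eq:energy},
\begin{equation}\label{eq:A}
\ell_s\le12\sum_{v\in U_s}\rho_v\le48\,\eps\sqrt{n_s/h}.
\end{equation}

For the second bound, suppose that $M_s\ge1$ and integrate \eqref{eq:inner} directly. By \eqref{eq:rf}, an arc contributes at most $w(rf_v)^2\eps/r\le\eps w(f_u+\eps)$ to the integral. So
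\[
\frac{\ell_sM_s}{12}\le2\eps\sum_{u\in U_s}(f_u+\eps)
\le2\eps\bigl(\sqrt{2nM_s/h}+n\eps\bigr)\le5\eps\sqrt{nM_s/h}.
\]
The last step uses $n\eps\le\sqrt n\le\sqrt{nM_s/h}$, which follows from \eqref{eq:small}. Therefore
\begin{equation}\label{eq:B}
\ell_s\le60\,\eps\sqrt{n/(hM_s)}.
\end{equation}

\medskip\noindent\emph{Step 4: summation.}
Since $M_0\ge t^2$, at most $\Lambda$ indices have $M_s<1$. Use \eqref{eq:short} for the short intervals. For the others, use \eqref{eq:A} if $M_s<1$ and \eqref{eq:B} if $M_s\ge1$. With $\sum_{s\ge0}2^{-s/2}<3.5$ and Cauchy--Schwarz, we obtain
\[
\frac h2=\sum_s\ell_s\le32\,\eps\frac{\sqrt{nh}}t+48\,\eps\sqrt{\frac{n\Lambda}h}+210\,\eps\sqrt{\frac nh}.
\]
Divide by $h$ and use $h\ge t$ and $\Lambda\ge1$. This gives $1/2\le290\,\eps\sqrt{n\Lambda/t^3}$, as required. \qed

\end{document}
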